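# Partitioned BFGS and L-BFGS Have Exponential Worst-Case Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Partitioned quasi-Newton methods keep one BFGS matrix for each term of a finite sum. We determine their worst-case complexity up to a constant factor in the exponent. For $K$ smooth strongly convex terms with condition number $\kappa$, the classical partitioned BFGS method with exact line search needs $\kappa^{\Theta(K)}$ iterations to halve the optimality gap. The lower bound holds when every term has at most four variables and the sum is a quadratic that ordinary BFGS minimizes in eight iterations. With memory $M$ and sufficiently many terms, the complexity is $\kappa^{\Theta(M)}$. We also analyze the partitioned stochastic L-BFGS algorithm of Zhao, Haskell and Tan, whose convergence was left open. It converges linearly, but with only two groups it can already need $\kappa^{\Omega(M)}$ iterations, whatever its constant step size.

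## I. Introduction

We study the structured minimization problem

$$\min_{x\in\mathbb R^d}\Big[f(x)\triangleq\sum_{i=1}^K\phi_i(U_ix)\Big],\tag{1}$$

where each *element* $\phi_i$ is smooth and strongly convex, and $U_i$ typically selects a few coordinates. Such problems arise from discretized variational problems, and from empirical risk minimization when the data are split into $K$ groups.

A *partitioned* quasi-Newton method maintains a matrix $B_i\approx\nabla^2\phi_i$ for each element and uses $\sum_iU_i^TB_iU_i$ in place of the Hessian. It thus collects $K$ correction pairs per step instead of one. The method is due to Griewank and Toint [2]. It is a standard tool of large-scale optimization [6, Section 7.4], [7].

### A. Related Works

Partitioned BFGS is known to converge locally superlinearly [3] and globally [4], [5]. Limited-memory versions are studied in [8]. These works do not determine how the iteration count depends on $K$. For ordinary BFGS, the trace and determinant arguments of [9], [10] have been developed into global bounds that are polynomial in $\kappa$ and $d$ [11], [12].

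Zhao, Haskell and Tan [1, Section VI-C] added partitioning to the variance-reduced L-BFGS algorithm of [13] and reported substantial speedups. They left the convergence of this variant to future work. For the unpartitioned algorithm, their complexity estimate exceeds that of SVRG by a factor of about $(M+1)\kappa^{M+1}$. This factor comes from a spectral bound of the type used in [14], and they asked whether it can be removed.

Our lower bounds first prescribe a run and then construct a function that produces it. This approach was used for nonconvex BFGS counterexamples in [15], [16], and for the Q-order of BFGS in [17]. We use the interpolation theorem of [18]. We know of no earlier exponential lower bound for a BFGS-type line search method on smooth strongly convex problems.

### B. Motivations and Main Contributions

Since a partitioned method receives more curvature information, one might expect guarantees at least as good as those of ordinary BFGS. One might also expect the factor $\kappa^M$ to be an artifact of the analysis. For partitioned methods, both expectations are false.

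1) We prove explicit linear rates for partitioned BFGS and L-BFGS (Theorem 1), and for the partitioned stochastic algorithm of [1] (Theorem 2).

2) Our main result is a lower bound of $(\kappa/C)^{\min\{K/8,M/2\}-3}$ iterations under exact line search and identity initialization (Theorem 3).

3) We show that the stochastic algorithm with $K=d=2$ can diverge unless its step size is $\kappa^{-\Omega(M)}$ (Theorem 4). Hence this variant admits no complexity bound comparable to that of SVRG.

The mechanism is as follows. Two element matrices on the same variables can each approach singularity geometrically while their sum stays well conditioned. The search direction depends only on the sum, so nothing corrects them. One further update can align their nearly null directions, which forces an exponentially small step size. With many such pairs taking turns, every step size is exponentially small.

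## II. Preliminaries

### A. Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_A^2\triangleq x^TAx$, and $e_i$ for coordinate vectors. For a unit vector $v\in\mathbb R^2$, $v^\perp$ is a unit normal. The minimizer of $f$ is $x^*$, and $\Delta(x)\triangleq f(x)-f(x^*)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Lemmas labelled "T" are in Appendix B.

### B. Assumptions on the Element Functions

**Assumption 1.** Each $\phi_i$ is a $C^2$ function of at most $p$ variables with $\mu I\preceq\nabla^2\phi_i\preceq LI$, where $0<\mu\le1\le L$. Moreover, $D\triangleq\sum_iU_i^TU_i\succ0$.

We put $\kappa\triangleq L/\mu$. The normalization $\mu\le1\le L$ places the initial matrix $I$ within the range of the curvatures. In the norm $\|\cdot\|_D$, the function $f$ is $\mu$-strongly convex and $L$-smooth. In particular,

$$\|\nabla f(x)\|_{D^{-1}}^2\ge2\mu\Delta(x).\tag{2}$$

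## III. Algorithms

The BFGS update of $B\succ0$ by a pair $(s,y)$ with $s^Ty>0$ is

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}.\tag{3}$$

Each element stores its own pairs, discarding those with $s=0$. Initially $B_i=I$. If $M=\infty$, all stored pairs are applied in order to $I$. If $M<\infty$, the latest $M$ pairs (or all of them, if there are fewer) are applied to a *seed* $\delta I$. We allow both $\delta=1$ and the usual *scaled seed* $\delta=\|y\|^2/s^Ty$, computed from the element's newest pair. In every case $B\triangleq\sum_iU_i^TB_iU_i$.

**Algorithm 1 (partitioned BFGS or L-BFGS).** For $k=0,1,\ldots$:

1. Set $g_k=\nabla f(x_k)$ and $d_k=-B^{-1}g_k$.
2. Find $\alpha_k$ by a line search, and set $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.
3. Give element $i$ the pair $\big(U_is_k,\ \nabla\phi_i(U_ix_{k+1})-\nabla\phi_i(U_ix_k)\big)$.

With $y_k=g_{k+1}-g_k$, we require

$$f(x_k)-f(x_{k+1})\ge\omega\,(g_k^Ts_k)^2/s_k^Ty_k\tag{4}$$

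for some $\omega>0$. The Wolfe conditions with constants $c_1,c_2$ give $\omega=c_1(1-c_2)$. Exact line search gives $\omega=1/(2\kappa)$, because then $s_k^Ty_k=-g_k^Ts_k$ and the decrease is at least $\frac\mu2\|s_k\|_D^2$.

In the stochastic setting, $n$ components are split into $K$ equal groups. The element $\phi_i$ is the mean of the functions $\phi_{i,l}$ in group $i$, each of which satisfies Assumption 1. Thus $f$ is the mean of the components $f_l=K\phi_{i,l}\circ U_i$.

**Algorithm 2 (partitioned stochastic L-BFGS).** Use $M<\infty$ and the scaled seed. Set $\tilde x=x_0$ and $\bar x_0=0$. For $t=0,1,\ldots$:

1. Draw $b$ independent uniform indices $l$. Let $\hat g_t$ be the mean of $\nabla f_l(x_t)-\nabla f_l(\tilde x)+\nabla f(\tilde x)$ over them.
2. Set $x_{t+1}=x_t-\eta B^{-1}\hat g_t$.
3. If $t=r\Upsilon$ with $r\ge1$, let $\bar x_r$ be the mean of $x_{t-\Upsilon+1},\ldots,x_t$, and set $s_r=\bar x_r-\bar x_{r-1}$. Give element $i$ the pair $(U_is_r,A_iU_is_r)$, where $A_i$ is the mean of $\nabla^2\phi_{i,l}(U_i\bar x_r)$ over a sample from group $i$.
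4. After every $m$ iterations, choose a new snapshot $\tilde x$ and continue from it.

The snapshot is a weighted mean of the latest $m$ iterates, or a random one of them, with fixed weights that are nondecreasing in time. This covers options I–IV of [1] and the *last-iterate rule* used in practice. Up to the normalization of the sampled Hessians and of the first matrix, Algorithm 2 is Algorithm 1 of [1] with the strategy of [1, Section VI-C].

## IV. Convergence Analysis

### A. Preliminary Lemmas

The first lemma is the spectral bound of [1, Lemma 4], applied to each element. Lemmas 1–3 are proved in Appendix A.

**Lemma 1.** If $M<\infty$, then in both algorithms
$$\frac{\mu}{(M+1)\kappa^M}D\preceq B\preceq(M+1)L\,D.$$

### B. Main Results

**Theorem 1.** Let Assumption 1 and (4) hold in Algorithm 1.

(a) If $M=\infty$ and $N\ge p(1+\ln\kappa)$, then
$$\Delta(x_N)\le\exp\Big(-\frac{\omega N}{K\kappa(23\kappa)^K}\Big)\Delta(x_0).$$

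(b) If $M<\infty$ and $\chi\triangleq(M+1)^2\kappa^{M+2}$, then $\Delta(x_N)\le e^{-2\omega N/\chi}\Delta(x_0)$ for all $N$.

*Proof.* Condition (4) can be written as

$$f(x_k)-f(x_{k+1})\ge\omega\,\frac{s_k^TBs_k}{s_k^Ty_k}\,g_k^TB^{-1}g_k.\tag{5}$$

Part (b) follows from (5), Lemma 1 and (2).

For (a), let $(s,y)$ be the pair of element $i$ at iteration $k$, and put
$$t_{ik}=\frac{\|B_is\|^2}{\mu\,s^TB_is},\qquad q_{ik}=\frac{s^Ty}{s^TB_is}.$$
If $s=0$, put $t_{ik}=0$ and $q_{ik}=1$. Taking traces in (3) gives $\sum_{k<N}t_{ik}\le(p+NL)/\mu\le2N\kappa$.

The product $\prod_{k<N}q_{ik}$ is the determinant of the final $B_i$. If the element has $p_i$ variables, the trace bound shows that this determinant is at most $(1+NL/p_i)^{p_i}\le\kappa^pe^N\le e^{2N}$. For $s\ne0$, Cauchy–Schwarz gives $1/q_{ik}\le t_{ik}$. Hence
$$\prod_{k<N}\max\{q_{ik},1\}\le\prod_{k<N}q_{ik}(1+t_{ik})\le e^{2N}(1+2\kappa)^N\le(23\kappa)^N.$$

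Next, $s_k^Ty_k/s_k^TBs_k\le\prod_i\max\{q_{ik},1\}$, and
$$\|g_k\|_{D^{-1}}^2\le\sum_i\|B_iU_id_k\|^2\le\mu\Big(\sum_it_{ik}\Big)g_k^TB^{-1}g_k.$$
By (2) and (5), we get $\Delta(x_{k+1})\le e^{-z_k}\Delta(x_k)$, where
$$z_k=\frac{2\omega}{\big(\sum_it_{ik}\big)\prod_i\max\{q_{ik},1\}}.$$
The geometric mean of $z_0,\ldots,z_{N-1}$ is at least $\omega/(K\kappa(23\kappa)^K)$, and hence so is their arithmetic mean. ∎

**Theorem 2.** In Algorithm 2, put $\theta\triangleq\eta/((M+1)\kappa)$. If $\theta\le\min\{1/\chi,\ b/(8K\chi^2)\}$ and $m\ge6/\theta$, then the $j$-th snapshot satisfies $\mathbb E\Delta(\tilde x)\le2^{-j}\Delta(x_0)$.

*Proof.* Condition on the past, and let $g=\nabla f(x_t)$. Each $f_l$ is convex and $KL$-smooth in $\|\cdot\|_D$. The SVRG variance bound [19], [1, Lemma 3] therefore gives
$$\mathbb E\|\hat g_t-g\|_{D^{-1}}^2\le\frac{4KL}b\big(\Delta(x_t)+\Delta(\tilde x)\big).$$
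By Lemma 1, $\eta LB^{-1}\preceq\theta\chi D^{-1}$ and $\eta\,g^TB^{-1}g\ge2\theta\Delta(x_t)$. Smoothness now yields
$$\begin{aligned}\mathbb E\Delta(x_{t+1})&\le\Delta(x_t)-\frac\eta2g^TB^{-1}g+\frac{2K\theta^2\chi^2}b\big(\Delta(x_t)+\Delta(\tilde x)\big)\\&\le\big(1-\tfrac34\theta\big)\Delta(x_t)+\tfrac14\theta\Delta(\tilde x).\end{aligned}$$
Thus the expected gap $l$ steps after a snapshot is at most $[\frac13+\frac23(1-\frac34\theta)^l]\Delta(\tilde x)$. The bracket decreases in $l$, and its mean over $1\le l\le m$ is at most $13/27$. Nondecreasing weights cannot increase this mean. Convexity completes the proof. ∎

## V. Complexity Analysis

We now show that the exponential factors above are necessary.

### A. Preliminary Lemmas

In two dimensions, a BFGS matrix is determined by its newest pair and one scalar.

**Lemma 2.** Apply (3) successively in $\mathbb R^2$, with pairs
$$s_l=\|s_l\|v_l,\qquad y_l=\|s_l\|(a_lv_l+\tau_lv_l^\perp),\qquad a_l>0.$$
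Let $h_l\triangleq(v_l^\perp)^TB^{-1}v_l^\perp$, where $B$ is the matrix just before update $l$. The matrix just after that update is
$$\frac{y_ly_l^T}{s_l^Ty_l}+\frac1{h_l}v_l^\perp(v_l^\perp)^T.$$
If $v_{l+1}=\cos\psi\,v_l+\sin\psi\,v_l^\perp$, then

$$h_{l+1}=\Big(\cos\psi+\frac{\tau_l}{a_l}\sin\psi\Big)^2h_l+\frac{\sin^2\psi}{a_l}.\tag{6}$$

**Remark 1.** With limited memory, the chain of updates is rebuilt each time, and $h_l$ depends on the seed. However, a lower bound obtained by iterating (6) from $h\ge0$ holds for every seed, provided the pairs used are still stored. All our bounds on $h$ are of this kind, except in the first two iterations of Theorem 3.

**Lemma 3.** Let two elements, labelled $\pm$, share the same two variables. Fix $W\succ0$, $\tau\in\mathbb R$, and $w^\pm>0$ with $w^++w^-=1$. If their newest pairs are $s=\|s\|v$ and $y^\pm=\|s\|(w^\pm Wv\pm\tau v^\perp)$, then

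$$B^++B^-=W+\Big(\beta-\frac1{(v^\perp)^TW^{-1}v^\perp}\Big)v^\perp(v^\perp)^T,\qquad\beta\triangleq\frac1{h^+}+\frac1{h^-}+\frac{\tau^2}{w^+w^-\,v^TWv}.\tag{7}$$

### B. The Line Search Algorithm

**Theorem 3.** There is an absolute constant $C$ with the following property. For all $\kappa\ge C$, $K\ge24$ and $6\le M\le\infty$, and for either seed rule, there are an instance of (1) with at most $K$ elements and a point $x_0\ne x^*$ such that:

(i) Assumption 1 holds with $L/\mu\le\kappa$. Each element is a $C^\infty$ function of at most four coordinates, and each coordinate occurs in at most two elements.

(ii) $f$ is a quadratic in at most $K+3$ variables. Its Hessian has condition number at most $C$ and at most eight distinct eigenvalues.

(iii) Algorithm 1 with exact line search satisfies
$$\Delta(x_k)\ge\tfrac12\Delta(x_0)\qquad\text{for all }k\le(\kappa/C)^{\min\{K/8,\,M/2\}-3}.$$

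*Proof.* Let $P\ge4$ be the largest even integer with $4P-5\le K$ and $P+2\le M$.

We first fix a small absolute constant $\varepsilon$, and then take a second parameter $\rho$ sufficiently small. The constants in $c$, $C$ and $O(\cdot)$ do not depend on $\varepsilon$ until the last paragraph of the proof. The constants in $\asymp$, and the terms $o(1)$ as $\rho\to0$, may depend on $\varepsilon$. All estimates are uniform in $P$, $M$ and the iteration number.

With an absolute constant $c_0$ chosen in Step 4 and a constant $c_\varepsilon$ chosen in Step 6, define
$$\Lambda=c_0/\rho,\qquad\sigma_k^2=\Lambda^{5/4-\min\{k,P\}/2}\quad(k\ge3),\qquad T=\lfloor c_\varepsilon/\sigma_P^2\rfloor.$$
Then

$$\sum_{j=3}^{2P-1}\sigma_j^2=o(1),\qquad\sum_{k=3}^T\sigma_k^2\le c_\varepsilon+o(1).\tag{8}$$

The instance consists of one *driver* element and of *cells* $j=3,\ldots,2P-1$, on disjoint sets of variables. Each cell has two variables and two elements, so there are $4P-5$ elements in all. The driver carries almost all of the gap, and the cells keep the step sizes small. Steps 1–6 prescribe the run up to iteration $T$. Step 7 constructs the functions.

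**Step 1: The driver.** Index the coordinates of $\mathbb R^4$ by $0,\ldots,3$, and let $\gamma_k=\varepsilon^{k+1}$. The driver is the quadratic form with Hessian
$$Q=\sum_{k=0}^2\gamma_k^{-1}(e_{k+1}-e_k)(e_{k+1}-e_k)^T+e_3e_3^T,$$
started at the point where its gradient is $e_0$.

Suppose first that it is minimized alone. For $k\le2$, induction with the inverse update (14) gives
$$g_k=e_k,\qquad d_k=-\delta_k^{-1}(e_0+\cdots+e_k),\qquad\alpha_k=\gamma_k\delta_k,\qquad y_k=e_{k+1}-e_k.$$
Here $\delta_k=1$, except that $\delta_k=2/\gamma_{k-1}$ for the scaled seed when $k\ge1$. The induction uses $Q(e_0+\cdots+e_k)=(e_k-e_{k+1})/\gamma_k$, and the orthogonality of $e_k$ to $s_l$ for $l<k$ and to $y_l$ for $l<k-1$. Thus the first three step sizes are at most $2\varepsilon$, and they reduce the gap from $\frac12(1+\gamma_0+\gamma_1+\gamma_2)$ to $\frac12$.

**Step 2: Working coordinates.** We make a linear change of variables in the driver and in each cell, so that $f(x)=\frac12\|x\|^2$. The update (3) commutes with such changes. In each block, the initial matrix becomes some $G\succ0$, and the scaled seed becomes $\delta G$ with $\delta=y^TG^{-1}y/s^Ty$. Conversely, we may prescribe $G$ for a cell and take $G^{1/2}x$ as its original variables.

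Write $r=-x$ for the negative gradient. The exact step size is $\alpha=r^Td/\|d\|^2$, computed over all blocks.

The driver's pairs now have $y=s$. By (14), such an update keeps the spectrum in any interval that contains $1$ and the previous spectrum (cf. [20]). The eigenvalues of the driver's matrix are therefore $\asymp1$ at all times.

From now on, $x,r,d,s$ refer to a single cell unless stated otherwise. Cell $j$ starts at $r=\sigma_j(1,\frac12)$. Let $v$ be its first step direction, which will have slope $\frac18$ or $1$. For both of its elements, set
$$G^{-1}=2vv^T+20uu^T,\qquad u=v^\perp-\frac{r^Tv^\perp}{r^Tv}\,v.$$
Since $u\perp r$, the first direction is indeed $(2G)^{-1}r=(r^Tv)v$. The ratio $|r^Tv^\perp|/r^Tv$ is $\frac6{17}$ or $\frac13$, so

$$(v^\perp)^TG^{-1}v^\perp=20,\qquad v^TG^{-1}v\le4.5.\tag{9}$$

We shall prescribe element gradients $g^\pm$ with $g^++g^-=x$, so that $y^++y^-=s$. How $s$ is split does not affect the current step. By Lemma 3 with $W=I$, the next direction is

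$$d=(r^Tv)v+\beta^{-1}(r^Tv^\perp)v^\perp,\tag{10}$$

where $v$ is the direction of the step just taken and $r$ is evaluated at the new point.

**Step 3: The schedule.** A cell $j<P$ makes a *jump* at iteration $j$ only. A cell $j\ge P$ jumps at iterations $j,j+P,j+2P,\ldots$. Thus exactly one cell jumps at each iteration $k\ge3$, and its scale is $\sigma_k$. With $J=\lceil T/P\rceil$, the $i$-th jump of cell $j$ will land at

$$r_2=(-1)^i\sigma_j\Big(\tfrac12+\sqrt\varepsilon\,(1+i/J)\Big).\tag{11}$$

The jumps divide the path of a cell into *phases*. We describe a phase with $r_2>0$; the others are mirror images. All its steps have a positive first coordinate.

- The last step before a jump is a *trigger*, of slope $0$.
- The other steps are *winding* steps, alternately *shallow* and *steep*. The one before a trigger is steep.
- Steep steps have slope $1$. The shallow steps of a phase share one slope, equal to $\frac18+O(\sqrt\varepsilon)$.

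In the first phase, the shallow slope is exactly $\frac18$, and parity decides the type of the first step. Every later phase begins with a shallow step, which defines its shallow slope. This is consistent because $P$ is even.

At the first point of every phase we prescribe
$$g^\pm=A^\pm x,\qquad A^\pm=\begin{pmatrix}1/2&\pm1/4\\\pm1/4&1/2\end{pmatrix}.$$

We maintain the following statements by induction on $k\le T$.

(a) In cell $j$, $r$ is within $3\sqrt\varepsilon\,\sigma_j$ of $\sigma_j(1,\pm\frac12)$.

(b) The driver's part of $x_k$ has norm in $[0.8,2]$.

(c) The schedule is followed, and $\|d\|\le5\sigma_j$ in cell $j$ except at its jumps.

(d) $\alpha_k\le3\varepsilon$ for $k\le2$, and $\alpha_k\asymp\sigma_k^2$ for $k\ge3$.

**Step 4: Winding.** Consider a winding step with direction $v$, and let $v^\perp$ be its clockwise normal. Call element $+$ *soft* if the step is shallow, and element $-$ soft if it is steep. The other element is *stiff*. We set
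$$y^{\rm soft}=\|s\|(\rho v+\tau v^\perp),\qquad y^{\rm stiff}=s-y^{\rm soft},\qquad0\le\tau\le\sqrt{\rho(1-\rho)/2}.$$

By (10), the next step has its scheduled direction $v'$ if $\beta=\tan\angle(v,r)/\tan\angle(v,v')$. For the transitions shallow to steep, steep to shallow, and steep to trigger, this value is respectively
$$\tfrac{54}{119}+O(\sqrt\varepsilon),\qquad\tfrac37+O(\sqrt\varepsilon),\qquad\tfrac13+O(\sqrt\varepsilon).$$
All three lie in $[0.3,0.5]$. We claim that for every admissible $\tau$,

$$1/h^++1/h^-\le\tfrac14+C\tau^2/\rho.\tag{12}$$

Assume this for the moment. The value $\beta$ in (7) is continuous in $\tau$. It is at most $\frac14$ at $\tau=0$ and exceeds $\frac12$ at the other endpoint. We can therefore attain the required value, and (12) shows that the chosen $\tau$ satisfies $c\rho\le\tau^2\le\rho/2$.

The turn to the next step has $|\tan\psi|=\frac79+O(\sqrt\varepsilon)$ or $1$. Hence (6) gives, for a suitable $c_0$,
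$$h^{\rm soft}_{\rm next}\ge3\Lambda(h^{\rm soft}+1),\qquad h^{\rm stiff}_{\rm next}\ge\tfrac13h^{\rm stiff}.$$
The two roles alternate. So at a step preceded by $l\ge2$ consecutive stored winding steps,

$$h^\pm\ge\Lambda^{\lfloor l/2\rfloor}.\tag{13}$$

It remains to check (12), using only earlier steps. From the third step of a phase onwards, it follows from (13). For the first two steps after a jump, Step 5 shows that $1/h^\pm=o(1)$. This leaves iterations $0$ and $1$.

At iteration $0$, (9) gives $1/h^\pm=\delta^\pm/20$. If $\delta^\pm=1$, then (12) is clear. For the scaled seed,
$$\delta^++\delta^-=v^TG^{-1}v+\frac{20\tau^2}{\rho(1-\rho)},$$
and (12) follows from (9).

At iteration $1$, the element that was soft at iteration $0$ has $h\ge3\Lambda$. The other element is now soft and has $1/h\le3\delta/20$, where $\delta=1$ or $\delta\le C(\rho+\tau^2/\rho)$. Again (12) holds.

**Step 5: Triggers and jumps.** Suppose that a cell is to jump at iteration $k$. Its trigger, at iteration $k-1$, has direction $e_1$. We set
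$$y^\pm=\|s\|(\tfrac12e_1\pm\tau e_2),$$
and we choose $\tau$ after the pairs of all other cells have been fixed. By (10), the cell's next direction is $(r_1,r_2/\beta)$. Therefore
$$\alpha_k=\frac{\nu_1+r_2^2/\beta}{\nu_2+r_2^2/\beta^2},$$
where $\nu_1,\nu_2$ collect the contributions of all other coordinates and do not depend on $\tau$. By (b), (c) and (8), the driver dominates both, so $\nu_1,\nu_2\asymp1$.

The jump multiplies $r_2$ by $1-\alpha_k/\beta$. Thus (11) prescribes a value $q=2+O(\sqrt\varepsilon)$ for $\alpha_k/\beta$. Equivalently,
$$q\nu_2\beta^2-\nu_1\beta+(q-1)r_2^2=0.$$
Since $r_2^2\asymp\sigma_k^2=o(1)$, this equation has a positive root $\beta\asymp\sigma_k^2$. That root gives $\alpha_k=q\beta\asymp\sigma_k^2$, as (d) requires.

To attain it, apply (13) at the trigger with $l=\min\{k-1,P-2\}$. We get
$$1/h^\pm\le\Lambda^{1-\min\{k,P\}/2}=\Lambda^{-1/4}\sigma_k^2=o(\beta).$$
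By (7) and continuity, some $\tau$ with $4\tau^2=(1+o(1))\beta$ yields exactly the required $\beta$.

The turn from the trigger to the jump has $\cos\psi=O(\beta)$. The multiplier of $h$ in (6) is therefore $(1+o(1))\beta$ for both elements. Hence $1/h^\pm=o(1)$ at the jump as well.

The pair of the jump itself is already determined, because $g^\pm=A^\pm x$ at the landing point. The preceding phase has length $O(\varepsilon)\sigma_k$ by Step 6, and each of its steps has $\|y^\pm\|\le\|s\|$. The jump has length $(1+O(\sqrt\varepsilon))\sigma_k$ and direction $\pm e_2+o(1)$. Thus
$$y^\pm=A^\pm s+O(\varepsilon)\|s\|.$$
By (7), the new value of $\beta$ is $\frac14+O(\varepsilon)$. By (10), the next direction is $(4r_1,r_2)+O(\varepsilon)\sigma_k$. Its slope is $\pm\frac18+O(\sqrt\varepsilon)$, so it is a valid shallow step.

For the turn from the jump to this step, the multiplier in (6) is at least $\frac9{65}-O(\sqrt\varepsilon)$ for both elements. The following turn loses at most a factor $3$. Hence $1/h^\pm=o(1)$ at the first two steps of the new phase, as Step 4 requires. This argument uses at most $l+4\le P+2\le M$ consecutive pairs, so Remark 1 applies.

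**Step 6: Closing the induction.** The norm bound in (c) follows from (a) and the directions just computed.

For $k\le2$, the cells contribute $o(1)$ to the numerator and the denominator of $\alpha_k$, by (8). Step 1 and continuity then give $\alpha_k\le3\varepsilon$, and the driver has norm $1+o(1)$ at iteration $3$.

By (d) and (8), we can make $\sum_{k=3}^T\alpha_k$ as small as we wish by choosing $c_\varepsilon$ small. We choose it so that this sum is at most $\varepsilon$, and so that the driver moves by at most $0.1$ after iteration $3$. This gives (b).

The non-jump steps of cell $j$ then have total length $O(\varepsilon)\sigma_j$. Its jumps change $r_1$ by $O(\varepsilon)\sigma_j$ in total. Together with (11), this gives (a).

We also need the phases to be well separated. For $j\ge P$, each phase after the first has fewer than $P$ steps, with step sizes $\asymp\sigma_P^2$. Since $JP\sigma_P^2\le c_\varepsilon+o(1)$, we can decrease $c_\varepsilon$ so that each such phase has length at most $\varepsilon\sigma_j/J$. By (11), the starting points of these phases are at least $\sqrt\varepsilon\sigma_j/J$ apart, and at least $\sqrt\varepsilon\sigma_j$ from the start of the first phase. A cell $j<P$ has at most two phases, and they lie on opposite sides of the axis. Consequently:

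(S) Points in two different phases of a cell are at distance at least $c\ell/\sqrt\varepsilon$, where $\ell$ is the sum of the lengths of those two phases.

**Step 7: Construction of the elements.** Fix a cell. Put $\mu_0=\rho/4$, $L_0=1-2\mu_0$ and $p_k^\pm=g_k^\pm-\mu_0x_k$, so that $p_k^++p_k^-=L_0x_k$. Let $A=A^+-\mu_0I$. Define $F_k=\frac12x_k^TAx_k$ at the start of each phase, and
$$F_{k+1}=F_k+\tfrac12(p_k^++p_{k+1}^+)^Ts_k$$
within a phase. The points $x_k$ are distinct, by (S) and the monotonicity of the first coordinate within a phase. By Lemma T-1, it suffices to prove
$$E_{kl}\triangleq F_l-F_k-(p_k^+)^T(x_l-x_k)-\frac{\|p_l^+-p_k^+\|^2}{2L_0}\ge0\qquad\text{for all }k,l.$$

*Points in the same phase.* Let $k<l$ and $\pi_i^\pm=p_{i+1}^\pm-p_i^\pm$. Substituting $L_0s_i=\pi_i^++\pi_i^-$ gives
$$L_0E_{kl}=\sum_{k\le i<i'<l}(\pi_i^+)^T\pi_{i'}^-+\frac12\sum_{k\le i<l}(\pi_i^+)^T\pi_i^-.$$
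The formula for $E_{lk}$ is the same with the signs $\pm$ exchanged. We show that every term is nonnegative. For small $\varepsilon$ and $\rho$, the polar angles of the increments are within one degree of the following values.

| Step | Angle of $\pi^+$ | Angle of $\pi^-$ |
|---|---|---|
| shallow | $-83^\circ$ | $7^\circ$ |
| steep | $45^\circ$ | $-45^\circ$ |
| trigger | $0^\circ$ | $0^\circ$ |

Thus $\pi_i^+$ and $\pi_{i'}^-$ form an acute angle, except possibly when both steps are shallow or both are steep. In those two cases the steps have exactly the same direction, and
$$\frac{(\pi_i^+)^T\pi_{i'}^-}{\|s_i\|\|s_{i'}\|}=(\rho-\mu_0)(1-\rho-\mu_0)-\tau_i\tau_{i'}\ge\tfrac34\rho\big(1-\tfrac54\rho\big)-\tfrac12\rho>0.$$

*Points in different phases.* Let $z=x_l-x_k$, and let $\ell$ be as in (S). On both phases, $p^+=Ax+O(\ell)$ and $F=\frac12x^TAx+O(\ell^2)$. Therefore
$$E_{kl}\ge\frac{z^TA(L_0I-A)z}{2L_0}-O(\ell\|z\|+\ell^2).$$
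The eigenvalues of $A$ are $\frac14-\mu_0$ and $\frac34-\mu_0$, so the first term is at least $c\|z\|^2$. By (S), the error term is $O(\sqrt\varepsilon)\|z\|^2$. Hence $E_{kl}\ge0$.

Lemma T-1 now supplies smooth elements that have the prescribed gradients, sum to $\frac12\|x\|^2$, and have Hessians between $\frac\rho8I$ and $I$. On these elements, Algorithm 1 reproduces the prescribed run.

Finally, regard $\varepsilon$ as a fixed constant and return to the original coordinates. All element Hessians lie between $c\rho I$ and $CI$, so we may take $\rho=C/\kappa$. The Hessian of $f$ is block diagonal, with blocks $Q$ and $G^{-1}$, and only two different matrices $G$ occur. This proves (i) and (ii). By (b), $\Delta(x_k)\ge0.32$ for $k\le T$, whereas $\Delta(x_0)=\frac12+O(\varepsilon)$. Since $P/2-5/4\ge\min\{K/8,M/2\}-11/4$, the definition of $T$ gives (iii). ∎

**Corollary 1.** Fix $p\ge4$, and let $\kappa$, $K$ and $M$ exceed suitable constants. With exact line search, the worst-case number of iterations needed to halve the gap is $\kappa^{\Theta(K)}$ for partitioned BFGS. For partitioned L-BFGS with $K\ge4M$, it is $\kappa^{\Theta(M)}$.

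*Proof.* Combine Theorems 1 and 3. ∎

**Remark 2.** By (ii), ordinary BFGS, L-BFGS and conjugate gradients, with exact line search, minimize the same $f$ in at most eight iterations. Gradient descent halves its gap in $O(1)$ iterations. Since $f$ is quadratic, the exact steps satisfy the strong Wolfe conditions for every $c_1\le\frac12$. The lower bound therefore also applies to the class of Wolfe line searches.

### C. The Stochastic Algorithm

With a constant step size, a single cell suffices.

**Theorem 4.** There are absolute constants $c,C>0$ with the following property. Let $M\ge17$, $\Upsilon\ge1$ and $\kappa\ge C(M\Upsilon)^4$. Consider Algorithm 2 with the last-iterate rule, $K=d=2$ and $U_1=U_2=I$. The even number $n$, the length $m$ and both sample sizes are arbitrary.

(a) If $\eta\ge\kappa^{-cM}$, there is a $C^\infty$ instance with $L/\mu\le\kappa$ on which $\Delta(x_t)\to\infty$ for every outcome of the sampling.

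(b) If $\eta<\kappa^{-cM}$, then on the instance $\phi_{i,l}=\frac12\|\cdot\|^2$ we have $\Delta(x_t)\ge\frac12\Delta(x_0)$ for all $t\le\kappa^{cM}/4$.

*Proof.* In (b), $x_t=(1-\eta)^tx_0$, and the claim follows.

For (a), put $\rho=(C_1/\kappa)^{1/4}$ with $C_1$ a large absolute constant. By hypothesis, we may assume that $\rho$ is small and $\rho\le1/(M\Upsilon)$. Here $o(1)$ refers to $\rho\to0$, uniformly in all other parameters.

All functions in group $\pm$ will equal one function $\phi^\pm$. At $x^*$ and at every iterate, its value and gradient will agree with those of $\frac\zeta4\|x-x^*\|^2$. We take $\zeta=1$, unless $\eta=2$, when we take $\zeta=2$. Sampling then has no effect, and $z_t=x_t-x^*$ satisfies
$$z_{t+1}=z_t-\eta\zeta B^{-1}z_t.$$
It remains to prescribe the Hessians at the points $\bar x_r$ and to apply Lemma T-2.

Let $z_0=e_1$. Before the first update, $B=2I$, so $z_t$ is a nonzero multiple of $e_1$ that does not depend on $x^*$. Choose $x^*$ so that $s_1=\bar x_1=e_2$. Call iterations $r\Upsilon+1,\ldots,(r+1)\Upsilon$ *block* $r$. They use the matrix $W_r$ produced by update $r$, and their iterates have mean $\bar x_{r+1}$.

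*Large steps.* Suppose $\eta>\rho^3$. Give both elements the Hessian $\frac{b_0}2I$ at every $\bar x_r$, where $b_0=\min\{\eta,1\}/(1+4\Upsilon)\ge\rho^4$. Then $W_r=b_0I$. From block $1$ onwards, each step multiplies $z_t$ by the same number, which is at most $-4\Upsilon$. The iterates and their block means tend to infinity, so Lemma T-2 gives the required instance.

*Small steps: the trajectory.* Suppose $\eta\le\rho^3$. Let $\lambda=4\Upsilon$, and define
$$R_\pm=\begin{pmatrix}1&\pm0.1\\\pm0.1&1\end{pmatrix}^{-1},\qquad R_*=\operatorname{diag}\Big(\frac\eta{1+\lambda},\ \rho\Big).$$
A *round* consists of eight blocks with matrices $R_+,R_+,R_-,R_-,R_+,R_+,R_-,R_-$. We prescribe $W_1=\rho I$. After that we repeat forever a cycle of $M$ rounds followed by one block with matrix $R_*$.

Write $z_t=(u_t,u_t')$. A step with $R_\pm$ changes $u_t'/u_t$ by $O(\eta)$. A step with $R_*$ multiplies $u_t$ by $-\lambda$ and does not increase $|u_t'|$. Since $\eta\Upsilon M\le\rho^2$, we always have $u_t'/u_t=o(1)$. Before and between the $R_*$-blocks, $|u_t|$ decreases strictly, by a total factor $1-o(1)$ in each such stretch. Hence $\|z_t\|\to\infty$.

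If $\Upsilon\ge2$ and an $R_*$-block starts with first coordinate $u$, then the mean of $u_t$ over that block has modulus in $[3|u|,\lambda^{\Upsilon-1}|u|]$. If $\Upsilon=1$, the block means are the iterates themselves. In both cases, the points $\bar x_r$ are distinct and tend to infinity, and every $s_r$ with $r\ge2$ has slope at most $0.1+o(1)$ in modulus. Update (3) is unchanged when a pair is negated, so we orient all these vectors to have a positive first coordinate.

The vector $s_{r+2}$ is a nonnegative combination of steps from blocks $r$ and $r+1$. So if a round starts at block $r$, the slopes of $s_{r+2},s_{r+4},s_{r+6},s_{r+8}$ are $0.1,-0.1,0.1,-0.1$, up to $o(1)$.

*Small steps: the pairs.* At update $1$, use the Hessian $\frac\rho2I$ for both elements. This gives $W_1=\rho I$. Since $s_2\perp s_1$, (6) gives $h_2^\pm\ge2/\rho$.

Within a round, use Lemma 3 with $W=W_r$ and weights $\rho$ and $1-\rho$. Element $+$ has weight $\rho$ in the first four updates, and element $-$ in the last four. Suppose that $h^\pm\ge c/\rho$. By continuity, there is a $\tau$ of either prescribed sign, with $\tau^2\asymp\rho$, for which $B^++B^-=W_r$.

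The trajectory is already fixed, so we know the next direction $v'$. For the element of weight $\rho$, with $y=\|s\|(\rho W_rv+\tau v^\perp)$, the multiplier in (6) is
$$\left(\frac{v'^TW_rv+\tau\rho^{-1}\sin\psi}{v^TW_rv}\right)^2.$$
Choose the sign so that $\tau\sin\psi\ge0$. The slope bounds give $v'^TW_rv/v^TW_rv\ge0.75$, so both elements have multiplier at least $\frac12$. Each half of the round contains a turn with $|\sin\psi|\ge\frac1{20}$. Therefore a round starting at $r$ satisfies
$$h_{r+i}^\pm\ge2^{-i}h_r^\pm\quad(0\le i\le8),\qquad h_{r+8}^\pm\ge\frac c\rho\,(h_r^\pm+1).$$

At an $R_*$-update, the memory contains $\lfloor(M-1)/8\rfloor\ge2$ complete rounds. If the constant $c$ in the theorem is small enough, this gives
$$h^\pm\ge\big(c'/\rho\big)^{\lfloor(M-1)/8\rfloor}\ge2(1+\lambda)/\eta$$
for an absolute constant $c'$. Hence $1/h^++1/h^-\le\lambda_{\min}(R_*)$. Lemma 3 with equal weights, together with continuity, now realizes $R_*$ with $|\tau|\le\rho$.

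The slope of $s$ at this update is $-0.1+o(1)$. Thus both pairs have $s^Ty\asymp\rho\|s\|^2$ and $\|y\|=O(\rho)\|s\|$. By (6), the next value of $h$ is at least $c\min\{h,1/\rho\}$. So the bound $h^\pm\ge c/\rho$ holds throughout the next round too. Its derivation uses at most $17$ consecutive pairs and starts from $h\ge0$, so its constant does not deteriorate from cycle to cycle.

Finally, a pair with $y=\|s\|(av+\tau v^\perp)$ is produced by the Hessian
$$\begin{pmatrix}a&\tau\\\tau&a+\tau^2/a\end{pmatrix}$$
in the basis $(v,v^\perp)$. For all our pairs, its trace is $O(1)$ and its determinant is $a^2\ge c\rho^2$. Its spectrum therefore lies in $[c\rho^2,C]$, and Lemma T-2 completes the proof. ∎

**Remark 3.** In Theorem 4, every component is strongly convex on the whole space, as assumed in [1]. SVRG reaches relative accuracy $\epsilon$ on these instances with $O((n+\kappa)\log(1/\epsilon))$ component gradients [19]. In the range of parameters of Theorem 4, Theorems 2 and 4 show that the best constant step size for Algorithm 2 has worst-case iteration complexity $\kappa^{\Theta(M)}$.

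**Remark 4.** A safeguard on the individual elements removes the exponential factor. Suppose that $B_i$ is replaced by $I$ whenever its spectrum leaves $[\mu/2,2L]$. Then (2) and (5) give the rate $1-\omega/(2\kappa^2)$ in Algorithm 1, for all $K$ and $M$. Theorem 3 shows that even an exact line search is no substitute for such a safeguard.

## VI. Future Work and an Open Problem

Our results leave a constant gap in the exponents. For Algorithm 1 and large $\kappa$, the leading exponent lies between $K/8$ and $K$ with full memory. With limited memory and many elements, it lies between $M/2$ and $M$. Theorem 4 treats only the last-iterate rule.

Our elements have rapidly varying Hessians, and they are not generalized linear losses. Better bounds may hold for logistic regression, or in terms of a Lipschitz constant of the element Hessians and the initial gap.

The constructions also need two elements that share variables. They do not decide the question of [1] for $K=1$, namely whether the unpartitioned stochastic algorithm matches the complexity of SVRG.

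## Appendix A: Proofs of Lemmas 1–3

With $H=B^{-1}$, update (3) is equivalent to

$$H_+=V^THV+\frac{ss^T}{s^Ty},\qquad V=I-\frac{ys^T}{s^Ty}.\tag{14}$$

*Proof of Lemma 1.* Every element pair has $y=As$ for some $\mu I\preceq A\preceq LI$. Thus $s^Ty\ge\mu\|s\|^2$, $\|y\|^2\le Ls^Ty$, and $\delta\in[\mu,L]$. By (3), an update increases $\|B_i\|$ by at most $L$. Also $\|V\|\le\|s\|\|y\|/s^Ty\le\sqrt\kappa$, so (14) gives $\|H_+\|\le\kappa\|H\|+1/\mu$. Iterate at most $M$ times and sum over the elements. ∎

*Proof of Lemma 2.* In the basis $(v_l,v_l^\perp)$, the first two terms of (3) have a single nonzero entry. It is the Schur complement $1/h_l$, which proves the first formula. The inverse of the updated matrix is
$$\frac1{a_l}v_lv_l^T+h_l\Big(v_l^\perp-\frac{\tau_l}{a_l}v_l\Big)\Big(v_l^\perp-\frac{\tau_l}{a_l}v_l\Big)^T.$$
Evaluating this quadratic form at $\cos\psi\,v_l^\perp-\sin\psi\,v_l$ gives (6). ∎

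*Proof of Lemma 3.* Add the two expressions from Lemma 2. The terms linear in $\tau$ cancel, leaving $Wvv^TW/v^TWv+\beta v^\perp(v^\perp)^T$. Now use the Schur complement identity
$$W=\frac{Wvv^TW}{v^TWv}+\frac{v^\perp(v^\perp)^T}{(v^\perp)^TW^{-1}v^\perp}.$$
∎

## Appendix B: Technical Lemmas

**Lemma T-1.** Let $0<\mu_0<\frac12$ and $L_0=1-2\mu_0$. Suppose that finitely many triples $(x_k,p_k,F_k)$, with distinct $x_k$, satisfy
$$F_l-F_k-p_k^T(x_l-x_k)\ge\|p_l-p_k\|^2/(2L_0)\qquad\text{for all }k,l.$$
Then there are $C^\infty$ functions $\phi^\pm$ such that
$$\phi^++\phi^-=\tfrac12\|\cdot\|^2,\qquad\tfrac{\mu_0}2I\preceq\nabla^2\phi^\pm\preceq I,\qquad\nabla\phi^+(x_k)=p_k+\mu_0x_k.$$

*Proof.* By [18, Theorem 4], the hypothesis is equivalent to the existence of a convex $L_0$-smooth function with values $F_k$ and gradients $p_k$ at the points $x_k$. Add $\frac{\mu_0}2\|\cdot\|^2$ and convolve with a smooth probability density supported in a ball of radius $\xi$. The result has Hessian between $\mu_0I$ and $(1-\mu_0)I$, and its gradients at the $x_k$ are in error by at most $\xi$.

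Correct these errors by adding affine functions multiplied by fixed cutoffs with disjoint supports. The Hessian of the correction tends to zero uniformly as $\xi\to0$. For small $\xi$ this defines $\phi^+$, and we set $\phi^-=\frac12\|\cdot\|^2-\phi^+$. ∎

**Lemma T-2.** Let $X$ be a set without accumulation points that contains the distinct points $\bar x_1,\bar x_2,\ldots$. Let $\phi_0$ be a quadratic with Hessian $A_0$, and suppose that $\mu'I\preceq A_r\preceq L'I$ for all $r\ge0$, where $\mu'>0$. Then there is a $C^\infty$ function $\phi$ whose value and gradient agree with those of $\phi_0$ on $X$, and such that
$$\nabla^2\phi(\bar x_r)=A_r\quad(r\ge1),\qquad\tfrac{\mu'}2I\preceq\nabla^2\phi\preceq2L'I.$$

*Proof.* Choose disjoint balls centred at the $\bar x_r$, with radii $\xi_r\le1$, that meet $X$ only at their centres. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$. On ball $r$, with $z=x-\bar x_r$, add to $\phi_0$ the function
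$$\tfrac12\,\vartheta\big(R^{-1}\ln(\|z\|/\xi_r)\big)\,z^T(A_r-A_0)z,$$
defined as zero at $z=0$. For $R\ge1$, the resulting Hessian is $\vartheta A_r+(1-\vartheta)A_0+O(L'/R)$. Take $R$ large. ∎
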